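# How Much of a Class Survives Alignment? Sharp Collapse Rates for Multi-Modal Lipschitz Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised multi-modal embeddings are asked to align the modalities, to be Lipschitz continuous, and to preserve the geometry of each class. We determine how much within-class geometry the first two requirements leave. Suppose that $N$ training samples of a class have a continuous positive joint density on a product of manifolds, whose two smallest dimensions are $2\le D_1\le D_2$. We prove that the largest class diameter attainable by an aligned $L$-Lipschitz embedding is asymptotic to an explicit constant times $LN^{-2/(D_1+D_2)}\log N$. The constant is given by the norm of an operator built from the pairwise densities. We also find the exact order of the largest within-class scatter for every misalignment level and every $\ell^p$ measure of misalignment, $p\ge2$. Consequently, with $M$ classes, the best Lipschitz constant of an aligned and whitened embedding is bounded in dimensions $d\le M-1$ and jumps to order $N^{2/(D_1+D_2)}$ at $d=M$.

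## I. INTRODUCTION

Cross-modal retrieval and multi-view classification often rely on mapping several kinds of data, such as images and texts, into one Euclidean space. The observations of the same sample should land close together, while the maps should be regular enough to handle unseen data.

Kaya and Vural [1] made these requirements precise. Their generalization bounds concern $L$-Lipschitz interpolators and three properties of the training embedding: alignment of the modalities up to an error $\eta$ (P1), preservation of neighborhoods within each class (P2), and a margin $\gamma$ between classes (P3). Their algorithm, MNSE, optimizes relaxations of these criteria under a normalization constraint. On all four of their data sets, the best embedding dimension is close to the number $M$ of classes, and they adopt $d=M-1$.

These requirements interact. Two samples that are close in one modality must have close embeddings, and alignment transfers this closeness to the other modalities, where the two samples may be far apart. Repeating the argument links more and more of the class. This raises the question studied here: *how large can a class remain under an aligned Lipschitz embedding of finitely many samples?*

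Our first contribution is the answer. The relevant scale is $r=N^{-2/(D_1+D_2)}$, so the effective dimension is the arithmetic mean of the two smallest intrinsic dimensions. We obtain the largest possible class diameter, of order $Lr\log N$, with its exact constant. We also obtain the largest possible root-mean-square scatter up to constant factors, with no logarithm. The modalities need not be independent within a class, as they are in [1].

Our second contribution concerns the design of embeddings. We show that the dimension $M-1$ is a sharp boundary for Lipschitz regularity. We also show that replacing the uniform condition (P1) by an average changes the exponent whenever $D_1<D_2$, and we identify the margin that guarantees perfect retrieval.

Section II discusses earlier work. Section III presents the bounds, Section IV derives their consequences, and Section V concludes. All proofs are in the Appendix.

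## II. RELATED WORK

The bounds in [1] extend the single-modality theory of [2], [3]. They treat within-class compactness as a hypothesis. The idea of passing information alternately through two views goes back to co-training [4] and its analysis through expansion [5]. Expansion of similarity constraints is used to bound the diameter of an embedding in [6]. Shrinkage of classes to points is also familiar from neural collapse [7], where it results from training on labels.

At the population level, alignment is known to remove view-specific information [8], [9], and Lipschitz continuity limits the intrinsic dimension of aligned representations [10]. The closest finite-sample result known to us is due to Lyu *et al.* [11]. For encoders with bounded third derivatives, they bound the dependence on private variables through the Rademacher complexity of the encoder class. Their model allows a continuous shared variable, which ours does not, but they give an upper bound only. Our bounds are two-sided and cover all Lipschitz maps. Theorem 3 resembles the law of robustness [12], although it needs neither label noise nor a limit on the number of parameters.

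Mathematically, Theorem 1 concerns a random shortest-path metric. Barbour and Reinert [13] found the distribution of typical distances in one homogeneous space with uniform random shortcuts. Díaz *et al.* [14] considered a fixed number of independent planar geometric graphs on the same vertices, and located the threshold for rainbow connectivity up to constant factors. We determine the diameter, with its constant, for dependent and non-uniform layers of unequal dimensions. The main difficulty is that, for $D_1<D_2$, the branching numbers in different layers tend to infinity and to zero at polynomial rates.

Several ingredients are borrowed. Growing two branching processes until they meet is standard [13], [15], and operator norms govern distances in inhomogeneous random graphs [16]. Our use of a random matching follows the idea of [17]. Lemma 3 is an elementary relative of the logarithm-free sampling results in [18].

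## III. BOUNDS ON THE WITHIN-CLASS SPREAD OF ALIGNED EMBEDDINGS

### A. Notation and Setting

We begin with one class and $V\ge2$ modalities. The observations in modality $v$ lie on a compact smooth submanifold $\mathcal M_v$, without boundary, of a Euclidean space $H^{(v)}$. We order the modalities so that the dimensions of these manifolds satisfy $2\le D_1\le\dots\le D_V$.

The training samples $x_i=(x_i^{(1)},\dots,x_i^{(V)})$, $i=1,\dots,N$, are i.i.d. with a continuous, strictly positive density $\rho$ on $\mathcal M_1\times\dots\times\mathcal M_V$. Densities and integrals refer to the volume measures. The marginals of $\rho$ in one and in two modalities are denoted by $\rho_v$ and $\rho_{vu}$.

An embedding consists of maps $f^{(v)}:H^{(v)}\to\mathbb R^d$, and we write $y_i^{(v)}=f^{(v)}(x_i^{(v)})$.

**Definition 1.** Let $p\in[2,\infty]$ and $a_i=\max_{v,u}\|y_i^{(v)}-y_i^{(u)}\|$. An embedding is *$(L,\eta,p)$-admissible* if every $f^{(v)}$ is $L$-Lipschitz and
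$$\Big(\frac1N\sum_i a_i^p\Big)^{1/p}\le\eta .$$

For $p=\infty$ the condition means $\max_i a_i\le\eta$, which is (P1). The case $p=2$ corresponds to a quadratic alignment loss on matched pairs.

Define
$$D=\frac{D_1+D_2}{2},\qquad r=N^{-1/D},\qquad E=\{(v,u):v\ne u,\ D_v+D_u=2D\}.$$
Let $\alpha_v=\int_{\mathbb R^{D_v}}e^{-\|z\|}dz$, which is $D_v!$ times the volume of the unit ball. On $\bigoplus_vL^2(\mathcal M_v)$, consider the compact self-adjoint operator
$$(K\varphi)_v(z)=\sum_{u:(v,u)\in E}\sqrt{\alpha_v\alpha_u}\int_{\mathcal M_u}\rho_{vu}(z,z')\,\varphi_u(z')\,dz',$$
and put $\kappa=\|K\|>0$.

The parameters $L$ and $\eta$ may depend deterministically on $N$. "W.h.p." means with probability tending to one as $N\to\infty$. The positive constants $c,C$ do not depend on $N$, $L$, $\eta$ or the embedding, and $\asymp$ denotes equality up to such constants.

### B. Theoretical Analysis of Diameter and Scatter

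#### 1) Class diameter

Let $\Delta_N$ be the supremum of $\max_{i,j,v,u}\|y_i^{(v)}-y_j^{(u)}\|$ over all $(L,\eta,\infty)$-admissible embeddings in all dimensions $d$.

**Theorem 1.** *Assume that $\eta/(Lr)\to h\in[0,\infty)$, and let $\lambda>0$ solve $\lambda^De^{\lambda h}=\kappa$. Then*
$$\frac{\Delta_N}{\Delta^*}\to1\ \text{ in probability},\qquad\text{where }\ \Delta^*=\frac{D_1}{D\lambda}\,Lr\log N. \tag{1}$$
*The limit is unchanged if $d=1$ is required, or if only the two samples $i=1$, $j=2$ are considered. In particular, under exact alignment,*
$$\Delta_N\sim \frac{2D_1}{D_1+D_2}\cdot\frac{L\log N}{(\kappa N)^{2/(D_1+D_2)}}.$$

The scale $r$ has a simple meaning. A sample has about $Nr^{D_1}$ neighbors within distance $r$ in the first modality, and each of them has on average about $Nr^{D_2}$ such neighbors in the second. At our value of $r$, the product of these numbers is one. This scale is the square of the sample spacing in $\mathcal M_1\times\mathcal M_2$. When $D_1<D_2$, even the whole class diameter is polynomially smaller than $L$ times the spacing $N^{-1/D_2}$ in the second modality.

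The constant shows how the other features of the problem enter. Modalities with $D_v>D_2$ have no effect on it. For two independent modalities, $\kappa=\sqrt{\alpha_1\alpha_2}\,\|\rho_1\|_2\|\rho_2\|_2$. If all manifolds have dimension $D$ and unit volume, and all $\rho_v$ are uniform, then the constant function is a positive eigenfunction of $K$. Exact alignment then gives
$$\Delta_N\sim\frac{L\log N}{\big((V-1)\,\alpha_1N\big)^{1/D}} .$$
In this case the modalities multiply the effective sample size by $V-1$, and *the dependence between them does not affect even the constant*.

#### 2) Within-class scatter

Let $\bar y$ be the mean of the $NV$ embedded observations. Let $S_N$ be the supremum of
$$\Big(\frac1{NV}\sum_{i,v}\|y_i^{(v)}-\bar y\|^2\Big)^{1/2}$$
over all $(L,\eta,p)$-admissible embeddings in all dimensions $d$.

**Theorem 2.** *Fix $p\in[2,\infty]$. For any $L>0$ and $\eta\ge0$, w.h.p.,*
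$$S_N\asymp Lr+\eta+\Big(\frac{L^{D_2}\eta^p}{N}\Big)^{1/(p+D_2)}, \tag{2}$$
*where the last term is omitted for $p=\infty$. The lower bound is attained with $d=1$.*

The bound is free of both $d$ and $\log N$. Its last term measures the effect of averaging the alignment error. When $D_1<D_2$, the collapse at scale $r$ is enforced by only about $N^{D_1/D}\ll N$ samples, namely those with an unusually close neighbor in a second modality. An average loss can sacrifice these samples at little cost, whereas (P1) cannot.

## IV. CONSEQUENCES FOR THE DESIGN OF EMBEDDINGS

We now take $M\ge2$ classes with $N$ samples each. Every class satisfies the assumptions of Section III with the same dimensions $D_v$, and different classes have disjoint supports in each modality. Admissibility is required in every class.

### A. Choice of the Embedding Dimension

Call an embedding *whitened* if the empirical covariance of all $MNV$ embedded observations is $I_d$. Let $L^*$ be the infimum of those $L$ for which a whitened $(L,\eta,p)$-admissible embedding into $\mathbb R^d$ exists.

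**Theorem 3.** *Fix $d$ and $p\in[2,\infty]$. If $d\le M-1$, then $L^*\le C$. If $d\ge M$, there is $\eta_0>0$ such that for $0\le\eta\le\eta_0$, w.h.p.,*
$$L^*\asymp\min\Big\{N^{2/(D_1+D_2)},\ (N/\eta^p)^{1/D_2}\Big\}, \tag{3}$$
*where the second entry is omitted if $p=\infty$ or $\eta=0$. In both cases the upper bound is attained with a between-class margin $\gamma\ge c$.*

One dimension beyond $M-1$ therefore turns a bounded Lipschitz constant into a power of $N$. For a small fixed $\eta>0$, the exponent is $2/(D_1+D_2)$ under (P1) and $1/D_2$ under every finite $p$.

The normalization in [1] is uncentered. The same proof then moves the boundary by one, since constant functions become available. The theorem is consistent with the dimension found experimentally in [1], but it concerns the best possible interpolators and does not analyze the MNSE iterations.

### B. Cross-Modal Retrieval

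Consider a query from the first class, observed in modality 1, and a target modality $u$. Retrieval is *perfect* if, in the embedding, the $N$ training samples of that class in modality $u$ are strictly closer to the query than all other training samples in modality $u$. The margin $\gamma$ means, as in (P3), that embedded training observations of different classes are more than $\gamma$ apart.

**Corollary 1.** *Fix $L$ and $\epsilon\in(0,1)$, let $\eta$ be as in Theorem 1, and let $\Delta^*$ be the quantity (1) for the first class. The following hold w.h.p.*

1. *If $\gamma\ge(1+\epsilon)\Delta^*$, every $(L,\eta,\infty)$-admissible embedding with margin $\gamma$ has perfect retrieval for every query in $\mathcal M_1$.*
2. *If $0\le\gamma\le(1-\epsilon)\Delta^*$, some such embedding fails to have perfect retrieval on a set of queries of probability $1-o(1)$.*

For comparison, the recall certified by [1, Theorem 2] is below the smallest probability of a ball of radius $\gamma/(6L)$. At these margins that quantity tends to zero, whereas Corollary 1 gives precision and recall equal to one.

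## V. CONCLUSION

Alignment and Lipschitz continuity alone shrink each class, at a rate set by the two lowest-dimensional modalities. We have determined this rate with its exact constant for the diameter, and up to constants for the scatter. It yields a jump in regularity just above dimension $M-1$ and a sharp margin for perfect retrieval.

The results are asymptotic and use the positivity of the joint density. They do not cover one-dimensional modalities, or modalities that determine a common continuous variable within a class.

## REFERENCES

[1] S. Kaya and E. Vural, "Learning multi-modal nonlinear embeddings: Performance bounds and an algorithm," arXiv:2006.02330, 2020.

[2] E. Vural and C. Guillemot, "A study of the classification of low-dimensional data with supervised manifold learning," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] C. Örnek and E. Vural, "Nonlinear supervised dimensionality reduction via smooth regular embeddings," *Pattern Recognit.*, vol. 87, 2019.

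[4] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," *COLT*, 1998.

[5] M.-F. Balcan, A. Blum, and K. Yang, "Co-training and expansion: Towards bridging theory and practice," *NIPS*, 2004.

[6] D. Ihara Centurion, N. Mohammadi, and A. Sidiropoulos, "Algorithms for metric learning via contrastive embeddings," arXiv:1807.04881, 2018.

[7] V. Papyan, X. Y. Han, and D. L. Donoho, "Prevalence of neural collapse during the terminal phase of deep learning training," *PNAS*, vol. 117, 2020.

[8] J. von Kügelgen *et al.*, "Self-supervised learning with data augmentations provably isolates content from style," *NeurIPS*, 2021.

[9] I. Daunhawer *et al.*, "Identifiability results for multimodal contrastive learning," *ICLR*, 2023.

[10] P. Koromilas *et al.*, "LoCA: Enabling multi-modality in geospatial location encoders," arXiv:2610.32894, 2026.

[11] Q. Lyu, X. Fu, W. Wang, and S. Lu, "Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective," *ICLR*, 2022.

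[12] S. Bubeck and M. Sellke, "A universal law of robustness via isoperimetry," *NeurIPS*, 2021.

[13] A. D. Barbour and G. Reinert, "Small worlds," *Random Struct. Algorithms*, vol. 19, 2001.

[14] J. Díaz, Ö. Y. Diner, M. Serna, and O. Serra, "Rainbow connectivity of multilayered random geometric graphs," arXiv:2407.12323, 2024.

[15] S. Janson, "One, two and three times log n/n for paths in a complete graph with random weights," *Combin. Probab. Comput.*, vol. 8, 1999.

[16] B. Bollobás, S. Janson, and O. Riordan, "The phase transition in inhomogeneous random graphs," *Random Struct. Algorithms*, vol. 31, 2007.

[17] B. Bollobás and F. R. K. Chung, "The diameter of a cycle plus a random matching," *SIAM J. Discrete Math.*, vol. 1, 1988.

[18] D. Krieg and M. Sonnleitner, "Random points are optimal for the approximation of Sobolev functions," *IMA J. Numer. Anal.*, vol. 44, 2024.

[19] S. C. Milne, "Peano curves and smoothness of functions," *Adv. Math.*, vol. 35, 1980.

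[20] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.

## APPENDIX

Except in the proof of Theorem 3, we rescale so that $L=1$. Uniformly in $z\in\mathcal M_v$, the ball of radius $s\le1$ around $z$ has volume $\asymp s^{D_v}$ in $\mathcal M_v$, and $\mathcal M_v$ magnified by $1/r$ around $z$ converges to its tangent space. Lipschitz maps defined on subsets of $H^{(v)}$ are extended, with the same constant, by Kirszbraun's theorem.

### Proof of Theorem 1

A *chain* in the disjoint union of the spaces $H^{(v)}$ has links of two kinds. A *move* joins two points of one modality and costs their distance. A *switch* joins $x_i^{(v)}$ to $x_i^{(u)}$ and costs $\eta$. Let $\tau(z,z')$ be the least cost of a chain from $z$ to $z'$.

A $(1,\eta,\infty)$-admissible embedding maps $z$ and $z'$ to points at most $\tau(z,z')$ apart. Conversely, $\tau(z,\cdot)$ is itself an admissible embedding into $\mathbb R$. Hence $\Delta_N$ is the $\tau$-diameter of the training observations. Note that $\Delta^*=(D_1/\lambda)\,r\log(1/r)$.

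We state two lemmas and prove them after the theorem.

**Lemma 1.** *For each $\epsilon\in(0,1)$, w.h.p., $\min_{v,u}\tau(x_1^{(v)},x_2^{(u)})\ge(1-\epsilon)\Delta^*$.*

The second lemma concerns an idealized exploration. Fix $\epsilon\in(0,1/6)$ and put $\beta=D+\lambda h\ge2$. For an even integer $m\ge2$, let
$$T=mD/\lambda,\qquad \mu=\big((1-3\epsilon)e^\beta\big)^m\ge2 .$$
For $z\in\mathcal M_v$, define the cylinder $\mathcal C(z)=\{x:\|x^{(v)}-z\|\le Tr\}$ in the product manifold.

The *ideal tree* has a root in $\mathcal M_1$ and depth $m$. Each node $z\in\mathcal M_v$ of depth less than $m$ draws an independent Poisson process of intensity $(1-2\epsilon)N\rho$ on $\mathcal C(z)$. Each point $x$ of this process produces a child $x^{(u)}$ for every $u$ with $(v,u)\in E$, with step length $\|x^{(v)}-z\|$. A node is *good* if it has depth $m$, lies in $\mathcal M_1$, and the step lengths leading to it sum to at most $Tr$. Let $\xi$ be the number of good nodes.

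To balance the dimensions, give each node in $\mathcal M_v$ the weight $w_v=r^{(D_v-D_1)/2}\le1$. Let $W\ge\xi$ be the total weight of the tree. From $Nr^D=1$ we obtain
$$Nr^{D_v}w_u=w_v\quad\text{and}\quad (Nr^{D_v})^2r^{D_u}\le w_vr^{D_1}\qquad\text{for }(v,u)\in E, \tag{4}$$
$$Nr^{D_v+D_u}\le w_vw_ur^{D_1}\qquad\text{for all }v\ne u. \tag{5}$$

**Lemma 2.** *One can fix $m$ so that $T\ge1$ and, for all large $N$ and all roots, $\mathbb E\xi\ge4\mu$ and $\mathbb EW^2\le C$.*

*Proof of the theorem.* Lemma 1 gives the lower bound in all the stated forms. For the upper bound, fix $\epsilon$ and $m$ as above; constants may depend on them. The training set can be coupled so that w.h.p. it contains independent Poisson processes $\Pi$ and $\Pi'$ of intensities $(1-2\epsilon)N\rho$ and $\epsilon N\rho$. We use only switches at their points.

Fix $a,a'\in\mathcal M_1$, and let
$$Z_0=\lceil(\log N)^{3/2}\rceil,\qquad Z_*=\lceil r^{-D_1/2}\log N\rceil .$$
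By a volume argument, we can choose $2Z_0$ points of $\mathcal M_1$, pairwise more than $2Tr$ apart, with $Z_0$ of them within $CrZ_0^{1/D_1}$ of $a$ and the others within that distance of $a'$. Since $D_1\ge2$, this distance is $O(r(\log N)^{3/4})=o(\Delta^*)$. We call these points *registered*.

*Step 1: Exploring from one root.* A *probe* starts from a registered point of $\mathcal M_1$ that has not been queried. It builds a tree of depth $m$, querying one node at a time.

The answer to a query at $z\in\mathcal M_v$ consists of the points of $\Pi$ in the previously unqueried part of $\mathcal C(z)$, together with an auxiliary independent Poisson process of the same intensity on the rest of $\mathcal C(z)$. Given the past, the answer has exactly the law used in the ideal tree. For a constant $B\ge1$ chosen below, the probe is abandoned as soon as one of the following occurs:

- (a) an answer point $x$ has $\|x^{(u)}-z'\|\le2Tr$ for some $u\ne v$ and some registered $z'\in\mathcal M_u$;
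- (b) two of the new children lie in the same modality within $2Tr$ of each other;
- (c) the new children would raise the total weight of the probe above $B$.

Otherwise the children are registered and the probe continues.

Registered points in any one modality thus remain more than $2Tr$ apart. Therefore $\mathcal C(z)$ can meet only earlier cylinders of other modalities, and any auxiliary point triggers (a). A completed probe consequently uses only points of $\Pi$, and each of its good nodes is within $\tau$-distance $Tr+m\eta$ of its root.

We will run $O(Z_*)$ probes, so the total registered weight always stays below $CBZ_*$. By (5), the conditional probability of (a) at a query in modality $v$ is at most
$$C\sum_{u\ne v}\ \sum_{\text{registered }z'\in\mathcal M_u}Nr^{D_v+D_u}\le Cw_vBZ_*r^{D_1}.$$
By (4), the conditional probability of (b) is at most $Cw_vr^{D_1}$. The queried nodes of a probe have total weight at most $B$. So (a) or (b) occurs during the probe with conditional probability $O(B^2Z_*r^{D_1})=o(1)$.

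Complete an abandoned probe to an ideal tree using fresh randomness. Event (c) implies $W>B$, which has probability at most $C/B$. Define the *yield* of the probe as $\xi$ if it is completed and $0$ otherwise. The yield lies in $[0,B]$. By Lemma 2 and the Cauchy–Schwarz inequality, its mean given the past is at least
$$4\mu-C\big(C/B+o(1)\big)^{1/2}\ge3\mu ,$$
once $B$ is a large enough constant and $N$ is large.

*Step 2: Growth.* Given a generation of $Z$ roots, run a probe from each of them. By the Azuma–Hoeffding inequality, the total yield is at least $2\mu Z$ except with conditional probability $\exp(-2\mu^2Z/B^2)$. Keep $\lceil\mu Z\rceil$ good nodes of completed probes as the next generation.

Do this for the two initial families in turn, stopping each when its size reaches $Z_*$. Each family needs at most $1+\log Z_*/\log\mu$ generations and $O(Z_*)$ probes. The probability of any failure is at most $\exp(-c(\log N)^{3/2})$.

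*Step 3: Joining the families.* Keep $Z_*$ final nodes from each family, and let $U,U'\subset\mathcal M_1$ be the unions of the $r$-balls around them. These sets are disjoint, are independent of $\Pi'$, and have volume at least $cZ_*r^{D_1}$.

Choose at least $cr^{-D_2}$ disjoint $r$-balls $Q$ in $\mathcal M_2$. The expected number of points of $\Pi'$ with $(x^{(1)},x^{(2)})\in U\times Q$ is at least $cNZ_*r^{D_1+D_2}=cZ_*/N$, and the same holds for $U'$. As $Z_*\le N$, both sets contain a point with probability at least $c(Z_*/N)^2$. These events are independent for different $Q$, so all of them fail with probability at most
$$\exp(-cr^{-D_2}Z_*^2/N^2)=\exp(-cZ_*^2r^{D_1})\le\exp(-c\log^2N).$$
Any one success joins the two families at cost at most $4r+2\eta$.

We have $Tr+m\eta=(\beta+o(1))mr/\lambda$ and $\log Z_*=(D_1/2+o(1))\log(1/r)$. Therefore, except with probability $\exp(-c(\log N)^{3/2})$,
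$$\tau(a,a')\le2\,\frac{\log Z_*}{\log\mu}\,(Tr+m\eta)+o(\Delta^*)=\Big(\frac{\beta}{\beta+\log(1-3\epsilon)}+o(1)\Big)\Delta^* .$$
Take a union bound over the pairs of an $r$-net of $\mathcal M_1$, which has $O(N)$ points. Every training observation is within $\tau$-distance $r+\eta$ of this net. Letting $\epsilon\to0$ completes the proof. ∎

### Proof of Lemma 1

Among the cheapest chains from an observation of sample 1 to an observation of sample 2, take one with the fewest links. Consecutive moves can be merged. A portion that returns to a sample can be deleted or replaced by one switch. The chain therefore visits distinct samples $1=i_0,i_1,\dots,i_k=2$, through moves in modalities $v_1,\dots,v_k$ with $v_j\ne v_{j+1}$, and it makes $k-1$ switches.

Fix $\theta>\lambda$. Let $G_v$ be the operator on $L^2(\mathcal M_v)$ with kernel $e^{-\theta\|z-z'\|/r}$, and let $R_{vu}$ be the operator with kernel $\rho_{vu}$. By the Schur test,
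$$\|G_v\|\le g_v:=\sup_z\int e^{-\theta\|z-z'\|/r}dz'=(1+o(1))\,\alpha_v(r/\theta)^{D_v}.$$
The samples are independent, so the expected sum of $e^{-\theta\,\mathrm{cost}/r}$ over the above chains with $k$ moves is at most
$$\big(Ne^{-\theta\eta/r}\big)^{k-1}\sum_{v_1,\dots,v_k}\big\langle\rho_{v_1},G_{v_1}R_{v_1v_2}G_{v_2}\cdots R_{v_{k-1}v_k}G_{v_k}\rho_{v_k}\big\rangle=\big\langle b,J(AJ)^{k-1}b\big\rangle .$$
Here $b_v=\sqrt{g_v}\,\rho_v$, the operator $J=\bigoplus_vG_v/g_v$ is a contraction, and $A$ has zero diagonal blocks and off-diagonal blocks $Ne^{-\theta\eta/r}\sqrt{g_vg_u}\,R_{vu}$.

The factor $Nr^{(D_v+D_u)/2}$ equals one for $(v,u)\in E$ and tends to zero otherwise. Hence $A\to e^{-\theta h}\theta^{-D}K$ in norm, and the limit has norm less than one because $\theta>\lambda$. Also $\|b\|^2\le Cr^{D_1}$. Summing over $k$ and applying Markov's inequality,
$$P\Big(\min_{v,u}\tau(x_1^{(v)},x_2^{(u)})\le tr\Big)\le Ce^{\theta t}r^{D_1}.$$
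Take $tr=(1-\epsilon)\Delta^*$ and $\theta<\lambda/(1-\epsilon)$. The right-hand side then tends to zero. ∎

### Proof of Lemma 2

Let $W_j$ be the weight at depth $j$. By (4), the total weight of the children of a node in $\mathcal M_v$ has mean and variance at most $Cw_v$. Different nodes reproduce independently, so $\mathbb EW_{j+1}^2\le C\,\mathbb E(W_j^2+W_j)$. This bounds $\mathbb EW^2$ for each fixed $m$.

For a root $z_0$, the mean $\mathbb E\xi$ is the sum, over sequences $1=v_0,v_1,\dots,v_m=1$ whose consecutive pairs belong to $E$, of
$$\big((1-2\epsilon)N\big)^m\int\prod_{j=1}^m\rho_{v_{j-1}v_j}(q_j,z_j)\ \mathbf 1\Big\{\sum_j\|q_j-z_{j-1}\|\le Tr\Big\}\,dq\,dz,$$
where $q_j\in\mathcal M_{v_{j-1}}$ and $z_j\in\mathcal M_{v_j}$. By uniform continuity and positivity, replacing $q_j$ by $z_{j-1}$ in the densities changes the integral by a factor $1+o(1)$.

Because $v_0=v_m$, we have $\sum_jD_{v_{j-1}}=mD$ and $\prod_j\alpha_{v_{j-1}}=\prod_j\sqrt{\alpha_{v_{j-1}}\alpha_{v_j}}$. For any norm on $\mathbb R^n$, the unit ball has volume $\frac1{n!}\int e^{-\|z\|}dz$. So the allowed set of $(q_j)$ has volume
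$$(1+o(1))\,\frac{(Tr)^{mD}}{(mD)!}\prod_j\alpha_{v_{j-1}} .$$
With $\chi$ denoting the indicator of $\mathcal M_1$, we obtain, uniformly in $z_0$,
$$\mathbb E\xi=(1+o(1))(1-2\epsilon)^m\frac{T^{mD}}{(mD)!}\,(K^m\chi)(z_0). \tag{6}$$

The kernel of $K$ is symmetric and nonnegative, so $K$ has a nonnegative unit eigenfunction $\varphi$ with eigenvalue $\kappa$. Every modality $u\ne1$ occurring in $E$ satisfies $(1,u)\in E$. If $\varphi$ vanished on $\mathcal M_1$, then $K\varphi$ would be positive there, a contradiction. Thus $\langle\chi,\varphi\rangle>0$.

Since $\rho$ is bounded above and below, the kernels $K(z,\cdot)$ for $z\in\mathcal M_1$ are comparable to each other. As $m$ is even, the spectral theorem gives
$$(K^m\chi)(z_0)\ge c\,\langle\chi,K^m\chi\rangle\ge c\,\kappa^m\langle\chi,\varphi\rangle^2,$$
with $c$ independent of $m$. Insert $\kappa=\lambda^De^{\lambda h}$, $T=mD/\lambda$ and Stirling's formula into (6). For large $N$,
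$$\mathbb E\xi\ge c\,m^{-1/2}\big((1-2\epsilon)e^\beta\big)^m,$$
again with $c$ independent of $m$. This exceeds $4\mu$ when $m$ is large. ∎

### Proof of Theorem 2

We use a space-filling parametrization of $\mathcal M_1$. For every $k$, there is a $1/k$-Hölder map from $[0,1]$ onto $[0,1]^k$ that carries Lebesgue measure to Lebesgue measure [19]. Cover $\mathcal M_1$ by bi-Lipschitz images of $[0,1]^{D_1}$, with repetitions so that their number is a power of two. Traverse them on consecutive dyadic intervals of equal length.

The resulting map $\Gamma:[0,1]\to\mathcal M_1$ is $1/D_1$-Hölder on each of finitely many pieces, and $\operatorname{diam}\Gamma(I)\le C|I|^{1/D_1}$ for every dyadic interval $I$. It carries Lebesgue measure to a measure comparable to volume. Hence i.i.d. points of $\mathcal M_1$ whose density is bounded above and below can be written as $\Gamma(t_j)$, where the $t_j$ are i.i.d. with a density bounded above and below.

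Again we defer the proofs of two lemmas.

**Lemma 3.** *Let $z_1,\dots,z_n$ be i.i.d. on $\mathcal M_1$ with a fixed density bounded above and below, and let $\|F\|_n^2=\frac1n\sum_j\|F(z_j)\|^2$. With probability tending to one as $n\to\infty$, all Lipschitz maps $F:\mathcal M_1\to\mathbb R^d$, for all $d$, satisfy*
$$\|F\|_{L^2}\le C\big(\|F\|_n+\operatorname{Lip}(F)\,n^{-1/D_1}\big),\qquad\|F\|_n\le C\big(\|F\|_{L^2}+\operatorname{Lip}(F)\,n^{-1/D_1}\big).$$

**Lemma 4.** *Fix a bounded Lipschitz map $g:H^{(1)}\to\mathbb R^d$ and $\epsilon>0$. W.h.p. the following embeddings exist, with training values bounded in norm by $\sup\|g\|$.*

1. *An exactly aligned embedding with Lipschitz constant $C/r$ and $\frac1N\sum_i\|y_i^{(1)}-g(x_i^{(1)})\|^2\le\epsilon$.*
2. *For a given sequence $s\in[r,1]$ and $p<\infty$, an embedding with Lipschitz constant $C/s$, with $y_i^{(1)}=g(x_i^{(1)})$, and with $\frac1N\sum_ia_i^p\le CNs^{D_2}$.*

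*Proof of the upper bound.* Take a deterministic $s\in[r,N^{-1/D_2}]$. Since $\rho$ is bounded below, the training set w.h.p. contains, under a suitable coupling, a Poisson process of constant intensity $cN$ on the product manifold.

Choose at least $cs^{-D_2}$ disjoint $s$-balls in $\mathcal M_2$. Each contains the second coordinates of two points of this process with probability at least $c(Ns^{D_2})^2$, independently. W.h.p. we can therefore select $n$ disjoint pairs of samples, each at distance at most $2s$ in modality 2, where $n$ is a deterministic even number with
$$n\asymp N^2s^{D_2}\ge r^{-D_1}.$$
The selection uses only the second coordinates. So the first coordinates $z_1,\dots,z_{2n}$ of the selected samples are i.i.d. and uniform.

Write $z_j=\Gamma(t_j)$, sort the $t_j$, and divide them into $n/2$ consecutive groups of four. By exchangeability, the selected pairs form a uniformly random perfect matching of the ranks. Contracting the groups produces the configuration model of a 4-regular multigraph. W.h.p. its edge expansion is at least an absolute constant [20], so by Cheeger's inequality its spectral gap is too.

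Let $\delta_k$ be the diameter of the $k$-th group in $\mathcal M_1$. The Hölder property gives $\sum_k\delta_k^{D_1}\le C$, since only boundedly many groups straddle two pieces of $\Gamma$. As $D_1\ge2$, Jensen's inequality yields
$$\frac1n\sum_k\delta_k^2\le Cn^{-2/D_1}\le Cr^2 .$$

Now take any admissible embedding and let $F=f^{(1)}$. For a selected pair $(i,j)$, passing through modality 2 gives
$$\|F(x_i^{(1)})-F(x_j^{(1)})\|\le a_i+a_j+2s .$$
Since $p\ge2$, the root mean square of $a_i$ over the $2n$ selected samples is at most $(N/2n)^{1/p}\eta$.

Represent each group by the value of $F$ at one of its members. Apply the spectral gap inequality to each coordinate of these values and sum over coordinates. With $\bar F$ denoting the mean of the representatives, we get
$$\|F-\bar F\|_{2n}\le C\big(s+\eta\,(Ns^{D_2})^{-1/p}\big).$$
Lemma 3 transfers this bound first to $L^2$ and then to all $N$ training points in modality 1, at an extra cost $C(n^{-1/D_1}+N^{-1/D_1})\le Cr$. Passing to the other modalities costs at most $\eta$. Hence, w.h.p.,
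$$S_N\le C\big(s+\eta\,(Ns^{D_2})^{-1/p}\big). \tag{7}$$

For $p=\infty$, take $s=r$. For $p<\infty$, the two terms of (7) are equal at $s_0=(\eta^p/N)^{1/(p+D_2)}$. Take $s$ to be the point of $[r,N^{-1/D_2}]$ closest to $s_0$. The right-hand side of (7) is then at most $C(r+\eta+s_0)$.

*Proof of the lower bound.* Fix a bounded real Lipschitz function $g$ that is nonconstant on $\mathcal M_1$. Its empirical variance is w.h.p. bounded below. The first embedding of Lemma 4, with small $\epsilon$ and multiplied by $cr$, gives $S_N\ge cr$. The constant maps $f^{(1)}=\eta$ and $f^{(u)}=0$ for $u\ge2$ give $S_N\ge c\eta$.

It remains to treat $p<\infty$ and $s_0>\max\{r,\eta\}$. In that case $Ns_0^{D_2}=(\eta/s_0)^p<1$, so $s_0\le1$. Multiply the second embedding of Lemma 4, with $s=s_0$, by $cs_0$. For small $c$ the result is 1-Lipschitz, and its misalignment is at most $s_0(Ns_0^{D_2})^{1/p}=\eta$. Thus $S_N\ge cs_0$. ∎

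### Proof of Lemma 3

Write $z_j=\Gamma(t_j)$. Call a dyadic interval *regular* if the number of $t_j$ in it lies between half and twice its expectation. Starting from $[0,1]$, split an interval whenever its length is at least $2/n$ and both its halves are regular. This produces a partition into regular intervals $I$, each containing $\asymp n|I|$ points.

For $t,t'$ in such an interval,
$$\|F(\Gamma(t))\|^2\le2\|F(\Gamma(t'))\|^2+C\operatorname{Lip}(F)^2|I|^{2/D_1}.$$
Average one variable over $I$ and the other over the sample points in $I$, and sum over the partition. Both claims follow once we show that $X=\sum_I|I|^{1+2/D_1}\le Cn^{-2/D_1}$ w.h.p.

Let $\ell_0$ be the dyadic length in $[1/n,2/n)$, and let $b_j$ be the fraction of irregular dyadic intervals of length $\ell_j=2^j\ell_0$ (zero if $\ell_j>1$). A final interval of length $\ell_{j+1}$ has an irregular half. Therefore
$$n^{2/D_1}X\le C\Big(1+\sum_{j\ge0}2^jb_j\Big).$$
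Chernoff's bound gives $\mathbb Eb_j\le2\exp(-c2^j)$. Changing one sample changes $b_j$ by at most $2\ell_j$, so the Efron–Stein inequality gives $\operatorname{Var}b_j\le Cn\ell_j^2\to0$ for each fixed $j$. By dominated convergence, $\sum_j2^j\,\mathbb E|b_j-\mathbb Eb_j|\to0$. The sum $\sum_j2^jb_j$ is thus w.h.p. bounded by a constant. ∎

### Proof of Lemma 4

Call a sample *crowded* if another sample lies within distance $s\le1$ of it in some modality $u\ge2$. The number of such close pairs has mean at most $CN^2s^{D_2}$ and variance at most $C(N^2s^{D_2}+N^3s^{2D_2})$. Whenever $N^2s^{D_2}\to\infty$, Chebyshev's inequality shows that w.h.p. at most $CN^2s^{D_2}$ samples are crowded.

Any assignment of values bounded by $\sup\|g\|$ that vanishes on crowded samples is $C/s$-Lipschitz in each modality $u\ge2$. For the second claim, take $f^{(1)}=g$. For $u\ge2$, let $y_i^{(u)}$ be zero on crowded samples and $g(x_i^{(1)})$ on the others.

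For the first claim, take $s=br$ with a constant $b\in(0,1)$. Let $\mathcal B$ be the set of first coordinates of crowded samples. For a constant $R\ge1$, define
$$\psi(z)=\max\Big\{0,\ 1-\frac{\operatorname{dist}(z,\mathcal B)}{Rr}\Big\}.$$
Then $\|\psi\|_{L^2}^2\le CN^2(br)^{D_2}(Rr)^{D_1}=Cb^{D_2}R^{D_1}$. Since $N^{-1/D_1}\le r$, Lemma 3 gives
$$\|\psi\|_N\le C\big(b^{D_2/2}R^{D_1/2}+1/R\big),$$
with $C$ independent of $b$ and $R$. This is as small as we wish if we first choose $R$ large and then $b$ small. Put $f^{(1)}=(1-\psi)g$ and $y_i^{(u)}=y_i^{(1)}$ for all $u$. These values vanish on crowded samples, so all the required properties hold. ∎

### Proof of Theorem 3

For $d\le M-1$, choose $M$ distinct points that affinely span $\mathbb R^d$, and whiten them. Map each class to one of them in all modalities. The supports are at positive distances from each other, so the Lipschitz constant is bounded.

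Let $d\ge M$, and denote the minimum in (3) by $\Lambda$. The total covariance is the sum of the within-class and between-class covariances, and the latter has rank at most $M-1$. In a whitened embedding, the within-class covariance therefore has trace at least $d-M+1\ge1$. So some class has scatter at least one.

On the other hand, apply Theorem 2 to each class with $L=c\Lambda$. W.h.p. every admissible embedding has, in every class, scatter at most
$$C\big(c+\eta_0+c^{D_2/(p+D_2)}\big),$$
with the last term absent for $p=\infty$. This is less than one for small $c$ and $\eta_0$. Hence $L^*\ge c\Lambda$.

For the upper bound, choose a bounded Lipschitz map $g:H^{(1)}\to\mathbb R^d$ whose covariance under the first class is nonsingular. If $p<\infty$ and $s=c'(\eta^p/N)^{1/D_2}\ge r$, where $c'$ is a small constant, embed this class by the second construction of Lemma 4. Otherwise use the first construction, with small $\epsilon$. Map the other classes to distinct fixed points outside the closed ball of radius $\sup\|g\|$. The resulting Lipschitz constant is $O(\Lambda)$, and the margin is bounded below.

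The total covariance is bounded above. It also dominates $1/(MV)$ times the empirical covariance of the first class in modality 1, so it is w.h.p. bounded below by $cI_d$, with $c$ independent of $c'$. Whitening thus changes all distances by bounded factors. Afterwards the misalignment is zero in the first construction, and at most $C(Ns^{D_2})^{1/p}\le\eta$ in the second when $c'$ is small enough. ∎

### Proof of Corollary 1

W.h.p. every point of $\mathcal M_1$ is within $\omega=C(\log N/N)^{1/D_1}=o(\Delta^*)$ of a training observation of the first class. An embedded query is then within $\Delta_N+\omega$ of all training samples of its class, and farther than $\gamma-\omega$ from all the others. The first claim follows from Theorem 1.

For the second claim, define the embedding as $\tau(x_1^{(u)},\cdot)$ on $\mathcal M_1$ and on the training observations of the first class. W.h.p. these values are below $(1+\epsilon/4)\Delta^*$. Map the training observations of the $j$-th class, $j\ge2$, to
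$$(1+\epsilon/4)\Delta^*+\gamma+2(j-2)\Delta^*.$$
All values are $o(1)$ and the supports are disjoint, so for large $N$ this embedding is admissible. It has margin $\gamma$.

Regard a random query as the first coordinate of an additional sample, which can only shorten chains. By Lemma 1 with $N+1$ samples, its value is at least $(1-\epsilon/4)\Delta^*$ with probability $1-o(1)$. By Markov's inequality, the same holds conditionally on the training set, w.h.p. Such a query is within $\gamma+\epsilon\Delta^*/2\le(1-\epsilon/2)\Delta^*$ of the second class, while its distance from $y_1^{(u)}=0$ is at least $(1-\epsilon/4)\Delta^*$. Its retrieval is therefore not perfect. ∎
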